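# Finite time analysis of projected temporal difference learning: Bias and lazy projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-probability analyses of temporal difference (TD) learning often project the iterates onto a ball. We ask what this projection does to tail-averaged TD with a universal constant step-size. We show that it can make the algorithm inconsistent for every radius, even on two states, which refutes two published high-probability bounds. For radius $H$ and normalised step-size $g$, the bias is $O(H^{-1/g})$. A radius that grows with the sample size $N$ gives sub-Gaussian bounds for $\log(1/\delta)\le N^{1-g}$. Both exponents are sharp. We then show that projecting lazily removes the bias. A single run satisfies a Bernstein inequality for the TD residual at every confidence level, with constants free of the dimension, the eigenvalues and the discount factor. Finally, no estimator satisfies the corresponding inequality if it is told neither a radius nor the confidence level.

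## 1 Introduction

Temporal difference (TD) learning [18] with linear features estimates the solution $\theta^\star$ of a linear system $A\theta=b$ from sampled transitions. A step-size is called *universal* if it can be set without knowing the spectrum of $A$. With a universal constant step-size and averaging, TD has mean-square error $O(1/N)$ after $N$ samples [9, 10, 14].

High-probability bounds are harder, because constant step-size iterates can have polynomial tails [4]. One remedy is to shrink the step-size according to the failure probability $\delta$ [17, 20], so that each confidence level needs its own run. Patil, Prashanth, Nagaraj and Precup [14] instead keep the step-size and project every iterate onto a ball of radius $H$ that contains $\theta^\star$. They state a sub-Gaussian bound for all $\delta$ at once.

That bound treats the projection as harmless once the ball contains $\theta^\star$. We ask whether it is, and, if not, whether a universal constant step-size can serve all confidence levels. Write $g=\gamma\Phi^2$, where $\gamma$ is the step-size and $\Phi$ bounds the features. Our contributions are the following.

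*Projected TD.* On a two-state problem, the tail average stays away from $\theta^\star$ for every radius. Theorems 2 and 4 of [14] are therefore false as stated. We prove a corrected bound with a bias term of order $H^{-1/g}$. We also show that the best choice of radius gives sub-Gaussian behaviour up to $\log(1/\delta)=N^{1-g}$. Neither exponent can be improved.

*Lazily projected TD.* This variant accumulates the unprojected updates and projects only to form the current parameter. With $\gamma=1/(4\Phi^2)$ and $H\ge2\|\theta^\star\|$, its tail average $\bar\theta$ satisfies, for every $\delta\le 1/e$ and with probability at least $1-\delta$,
$$
\|A\bar\theta-b\|\le C\left(\sigma\sqrt{\frac{\log(1/\delta)}{N}}+\frac{G\log(1/\delta)}{N}\right).
$$
Here $C$ is an absolute constant, $\sigma^2$ is the noise variance at $\theta^\star$, and $G$ bounds an update direction on the ball. The result extends to regularised TD and, by dropping data, to Markov sampling.

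*A lower bound.* No estimator satisfies this inequality on all problems with $\|\theta^\star\|$ in place of $H$, even if only two confidence levels are required.

**Table 1.** Sub-Gaussian bounds for TD with i.i.d. samples. Every method may use $\Phi$ and the discount factor.

| Reference | Algorithm | Tuning uses | Levels covered by one run |
|---|---|---|---|
| Prashanth et al. [16] | Projected, last iterate | An eigenvalue, $H$ | All $\delta$ |
| Samsonov et al. [17] | Tail-averaged | $\delta$, $N$ | The chosen $\delta$ |
| Wu et al. [20] | Averaged, decaying step | $\delta$ | The chosen $\delta$ |
| Patil et al. [14] | Projected, tail-averaged | $H$ | None in general (Theorem 1) |
| **Theorem 3** | Projected, tail-averaged | $N$ | $\log(1/\delta)\le N^{1-g}$ |
| **Theorem 4** | Lazily projected, tail-averaged | $H$ | All $\delta$ |

**Related work.** Samsonov et al. [17] bound the same residual as we do. Their leading term has an extra factor that grows with the ratio of the step-size to the smallest feature eigenvalue. Li et al. [12] tune the step-size to that eigenvalue. Wu et al. [20] obtain the exact asymptotic variance in the parameter norm, which can be smaller than what our residual bound implies, but their step-size depends on $\delta$ and their remainder depends on the problem. Kobeissi and Berthier [9] give eigenvalue-free bounds in mean square. Lee and Orabona [11] treat Markov data with decaying step-sizes.

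Lazy projection, also called dual averaging, is due to Zinkevich [21] and Nesterov [13]. The closest work to ours is by Flammarion and Bach [5]. For constrained least squares, they point out that averaged projected SGD with a constant step-size need not converge, and they prove an $O(1/N)$ mean-square bound for dual averaging. We borrow their idea of using it with a constant step-size. Their analysis uses the symmetry of the Hessian, which $A$ lacks. Huo et al. [7] bound the effect of a projection on the stationary bias for small step-sizes.

The index $\kappa$ in our example is the tail index of Kesten [8] and Goldie [6]. Our control of the accumulated updates is in the spirit of Blackwell approachability [2]. Our lower bound is an analogue, for bounded data, of the limits on multiple-$\delta$ mean estimation found by Devroye et al. [3].

Section 2 gives the model. Sections 3 and 4 state the results for the two projections. Section 5 outlines the proofs, and Section 6 gives them in full. Section 7 treats Markov sampling, and Section 8 concludes.

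## 2 TD with linear function approximation

A fixed policy in a finite MDP induces a Markov chain with kernel $P$. The discount factor is $\beta\in[0,1)$, and the value of state $s$ is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. Norms are Euclidean.

**Assumption 1.** The chain is irreducible, with stationary distribution $\rho$.

**Assumption 2.** The transitions $(s_i,r_i,s_i')$ are i.i.d., with $s_i\sim\rho$ and $(r_i,s_i')$ generated by one step of the policy from $s_i$.

**Assumption 3.** We have $\|\phi(s)\|\le\Phi$ and $|r_i|\le R$. The matrix $B=\mathbb E[\phi(s_i)\phi(s_i)^\top]$ has smallest eigenvalue $\mu'>0$.

These are the assumptions of [14]. The TD update direction is
$$
f_i(\theta)=r_i\phi(s_i)-a_i\theta,\qquad a_i=\phi(s_i)\big(\phi(s_i)-\beta\phi(s_i')\big)^\top .
$$
Let $A=\mathbb E a_i$ and $b=\mathbb E[r_i\phi(s_i)]$. The TD fixed point is $\theta^\star=A^{-1}b$. Regularised TD uses the direction $f_i(\theta)-\lambda\theta$, and its fixed point is $\theta^\star_\lambda=(A+\lambda I)^{-1}b$.

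Let $\Gamma$ be the projection onto the ball $\{\|\theta\|\le H\}$, and set
$$
g=\gamma\Phi^2,\qquad \nu=(1-\beta)\mu',\qquad \sigma^2=\mathbb E\|f_i(\theta^\star)\|^2,
$$
$$
G=\Phi(R+2\Phi H),\qquad G_\star=\Phi(R+2\Phi\|\theta^\star\|).
$$
Then $\|f_i(\theta)\|\le G$ on the ball, and $\|f_i(\theta^\star)\|\le G_\star$.

We measure error by the residual $\operatorname{Res}(\theta)=\|A\theta-b\|$. By Lemma 1 below, it controls both the parameter error and the value error:
$$
\|\theta-\theta^\star\|\le\frac{\operatorname{Res}(\theta)}{\sigma_{\min}(A)}\le\frac{\operatorname{Res}(\theta)}{\nu},\qquad
\|B^{1/2}(\theta-\theta^\star)\|\le\frac{\operatorname{Res}(\theta)}{(1-\beta)\sqrt{\mu'}}. \tag{1}
$$

Both algorithms start from a point $\theta_0$ in the ball and return the tail average
$$
\bar\theta=\frac1N\sum_{i=k+1}^{k+N}\theta_i,\qquad 0\le k\le N.
$$
We write $\delta=e^{-L}$ with $L\ge1$. The letter $C$ denotes an absolute constant, and
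$$
\mathcal E(N,L)=\sigma\sqrt{\frac LN}+\frac{GL}{N}+\frac{H}{\gamma N}.
$$

## 3 Projected TD

### 3.1 Basic algorithm

The projected recursion of [1, 14] is
$$
\theta_i=\Gamma\big(\theta_{i-1}+\gamma f_i(\theta_{i-1})\big). \tag{2}
$$

**Example 1.** There are two states, and all transition probabilities equal $1/2$. All rewards equal $1$, and $\theta_0=0$. The features are $\phi(1)=1$ and $\phi(2)=c$, where $0<c<\beta$. Thus $\Phi=1$ and $g=\gamma$. For $c=1/2$, these are the chain and features of [14, Example 1].

Take $0\le\lambda<c(\beta-c)$ and $0<\gamma\le1/(1+\lambda)$, and let $M_i=1-\gamma(a_i+\lambda)$. Then $0<M_i\le2$ and $\mathbb EM_i<1$, while $M_i>1$ on the transition $2\to1$. By convexity there is a unique $\kappa>1$ with
$$
\mathbb E M_i^\kappa=1.
$$

### 3.2 Finite time bounds

We begin with the obstruction that any finite time bound has to respect.

**Theorem 1 (Inconsistency).** *In Example 1, run (2) with regularisation $\lambda$, where $\lambda=0$ gives ordinary TD. For every $H>0$, almost surely,*
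$$
\liminf_{N\to\infty}\,(\theta^\star_\lambda-\bar\theta)\ \ge\ \frac{(\gamma c)^\kappa}{\gamma\kappa(A+\lambda)}\,(2H+1)^{-(\kappa-1)}>0 .
$$
*If $\lambda=0$ and $g\le1/4$, then $\kappa-1>1/g$, and $\kappa-1$ can be made arbitrarily close to $1/g$ by the choice of $c$ and $\beta$.*

*Proof.* See Section 6.2.

**Remark 1.** The theorem covers the step-sizes and radii allowed in Theorems 2 and 4 of [14], whose bounds tend to zero for each fixed $\delta$. Their proofs control the mean error of the projected iterate by an expectation bound that was derived for the unprojected recursion. Those expectation bounds are not affected by our example.

The next result shows that a bias term is the only correction needed.

**Theorem 2 (High-probability bound).** *Suppose Assumptions 1–3 hold, $g\le1/4$ and $H\ge2\|\theta^\star\|$. For every $L\ge1$, with probability at least $1-e^{-L}$, the tail average of (2) satisfies*
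$$
\operatorname{Res}(\bar\theta)\le C\big(\mathcal E(N,L)+\mathcal B(H)\big),\qquad
\mathcal B(H)=\min\left\{\frac{2\gamma\sigma^2}{H},\ G_\star\Big(\frac{6G_\star}{\nu H}\Big)^{1/g}\right\}.
$$

*Proof.* See Section 6.3.

**Remark 2.** By Theorem 1, no exponent larger than $1/g$ is valid for all problems and discount factors.

**Remark 3.** One can suppress the bias by giving up the constant step-size. If $g=N^{-1/2}\le1/4$ and also $H\ge R/\Phi$, Theorem 2 and the trivial bound $\operatorname{Res}(\bar\theta)\le G$ give $\operatorname{Res}(\bar\theta)\le CG\sqrt{L/N}$. The leading term is then governed by the radius rather than by $\sigma$.

One can also keep $\gamma$ and let the radius grow. A larger ball has less bias but permits larger excursions, and the next theorem resolves this trade-off.

Call radii $(H_N)$ *valid up to exponent $\alpha$* on a problem if there is a constant $K$, which may depend on the problem, such that for all large $N$,
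$$
\mathbb P\Big(\|\bar\theta-\theta^\star\|>K\sqrt{L/N}\Big)\le e^{-L}\qquad\text{for all }1\le L\le N^\alpha. \tag{3}
$$

**Theorem 3 (Range of confidence levels).** *Fix $g\in(0,1/4]$, and run (2) from $\theta_0=0$.*

*(a) The radii $H_N=N^{g/2}$ are valid up to exponent $1-g$ on every problem that satisfies Assumptions 1–3.*

*(b) For every $\alpha>1-g$, there is an instance of Example 1 on which no radii $H_N\in(0,\infty]$ are valid up to exponent $\alpha$.*

*Proof.* See Section 6.4.

Part (b) includes unprojected TD, and it includes radii chosen with full knowledge of the problem.

## 4 Lazily projected TD

### 4.1 Basic algorithm

Recursion (2) discards the part of each update that leaves the ball. The lazy version stores it in an accumulator $y_i$. The cost per step is still $O(d)$.

> **Algorithm 1: Lazily projected tail-averaged TD(0)**
>
> **Input:** step-size $\gamma$, radius $H$, initial point $\theta_0$, tail index $k$.
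>
> 1. Set $y_0=\theta_0$.
> 2. For $i=1,2,\dots$, observe $(s_i,r_i,s_i')$ and set
> $$y_i=y_{i-1}+\gamma f_i(\theta_{i-1}),\qquad \theta_i=\Gamma(y_i).$$
> 3. Return the tail average $\bar\theta$ of the $\theta_i$.

### 4.2 Finite time bounds

**Theorem 4 (High-probability bound).** *Suppose Assumptions 1–3 hold and $\zeta=1-\|\theta^\star\|/H>0$. For every $N\ge1$ and $L\ge1$, each of the following holds for Algorithm 1 with probability at least $1-e^{-L}$.*

*(a) If $\gamma\le1/(4\Phi^2)$, then*
$$
\operatorname{Res}(\bar\theta)\le\frac C\zeta\left(\sigma\sqrt{\frac LN}+\frac{GL}N+\frac H{\gamma N}\right).
$$

*(b) For every $\gamma>0$,*
$$
\operatorname{Res}(\bar\theta)\le\frac C\zeta\left(G\sqrt{\frac LN}+\frac H{\gamma N}\right).
$$

*Proof.* See Section 6.5.

**Remark 4.** Take $\gamma=1/(4\Phi^2)$ and $H\ge2\|\theta^\star\|$. Then $H/\gamma\le2G$, and part (a) is the inequality stated in the introduction. It has the form of Bernstein's inequality for $N^{-1}\sum_i f_i(\theta^\star)$, the empirical residual at the true fixed point. A conservative radius affects only the $1/N$ term.

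**Remark 5.** Through (1), the parameter error scales with $1/\sigma_{\min}(A)$. Patil et al. [14] introduce regularisation to replace $1/\nu$ by a quantity that depends directly on $A$. Algorithm 1 achieves this without regularisation.

The same guarantee holds when regularisation is wanted.

**Corollary 1 (Regularised TD).** *Run Algorithm 1 with the direction $f_i(\theta)-\lambda\theta$, where $\lambda\ge0$. Theorem 4 holds with $A$, $\theta^\star$, $G$ and $\sigma^2$ replaced by $A+\lambda I$, $\theta^\star_\lambda$, $G+2\lambda H$ and $\mathbb E\|f_i(\theta^\star_\lambda)-\lambda\theta^\star_\lambda\|^2$. The condition in part (a) becomes $\gamma\le1/(4(\Phi^2+\lambda))$.*

*Proof.* See Section 6.5.

If the radius is too small, Algorithm 1 converges to a regularised fixed point, and the accumulator reveals the amount of regularisation.

**Proposition 1 (Small radius).** *Suppose Assumptions 1–3 hold and $H<\|\theta^\star\|$. Choose $\lambda>0$ with $\|\theta^\star_\lambda\|=H$. For every $\gamma>0$, Algorithm 1 without regularisation satisfies, almost surely,*
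$$
\|\bar\theta-\theta^\star_\lambda\|^2=O\Big(\frac{\log N}N\Big),\qquad \frac{\|y_t\|}{\gamma Ht}\to\lambda .
$$

*Proof.* See Section 6.6.

Algorithm 1 is given a radius, whereas the methods of [17, 20] are given $\delta$. Our last theorem shows that one cannot dispense with both. An estimator here is any function of $N$ transitions, possibly randomised. It may know $\beta$ and the features.

**Theorem 5 (Lower bound).** *Fix $\beta\in[0,1)$ and $K\ge1$. Consider the four-state problems with $d=\Phi=R=1$ that satisfy Assumptions 1–3.*

*(a) Fix $L\ge1800K^2$. For all large $N$, no estimator $\hat\theta$ satisfies, on all these problems,*
$$
\mathbb P\Big(\operatorname{Res}(\hat\theta)>K\big(\sigma\sqrt{\ell/N}+G_\star\ell/N\big)\Big)\le e^{-\ell}\qquad\text{for both }\ell=1\text{ and }\ell=L.
$$

*(b) For all large $N$, no estimator $\hat\theta$ satisfies, on all these problems,*
$$
\mathbb P\Big(\operatorname{Res}(\hat\theta)>KG_\star\sqrt{\ell/N}\Big)\le e^{-\ell}\qquad\text{for both }\ell=1\text{ and }\ell=N.
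$$

*Proof.* See Section 6.7.

## 5 Proof Ideas

Let $\mathbb E_i$ denote conditional expectation given the first $i$ transitions. Put $n=k+N+1\le3N$ and
$$
z_i=\theta_i-\theta^\star,\qquad F_i=f_i(\theta_{i-1}),\qquad \xi_i=F_i-\mathbb E_{i-1}F_i .
$$
Since $\mathbb E_{i-1}F_i=-Az_{i-1}$, both algorithms satisfy
$$
NA(\bar\theta-\theta^\star)=\sum_{i=k+2}^n\xi_i-\sum_{i=k+2}^nF_i. \tag{4}
$$
The first sum is a martingale. We show that its conditional variance is about $N\sigma^2$, whatever the conditioning of $A$.

The algorithms differ in the second sum. Let $u_i=\theta_{i-1}+\gamma F_i-\theta_i$ be the displacement removed by the projection in (2). Then
$$
\gamma\sum_{i=k+2}^nF_i=
\begin{cases}
\theta_n-\theta_{k+1}+\sum_{i=k+2}^nu_i&\text{for (2)},\\[2pt]
y_n-y_{k+1}&\text{for Algorithm 1}.
\end{cases} \tag{5}
$$

For (2), the bias comes from the displacements. We bound them below by tracking $\theta_i^\kappa$. We bound them above with a potential that grows like $\|z\|^{1+1/g}$ near the origin and linearly further out.

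For Algorithm 1, it suffices to bound the accumulator. The mean update need not point into the ball, so $\|y\|$ is not a suitable potential. We use the asymmetric norm $\|y\|-\langle y,\theta^\star\rangle/H$. Outside the ball its gradient is $(\Gamma(y)-\theta^\star)/H$, so its first-order drift is $-\gamma z^\top Az/H\le0$.

## 6 Convergence Analysis

### 6.1 Preliminaries

The first lemma is standard; compare [10, 19].

**Lemma 1.** *For every $z\in\mathbb R^d$,*
$$
z^\top Az\ge(1-\beta)z^\top Bz\ge\nu\|z\|^2,\qquad \mathbb E\|a_iz\|^2\le2\Phi^2z^\top Az .
$$
*Consequently,*
$$
\mathbb E_{i-1}\|F_i\|^2\le2\sigma^2+4\Phi^2z_{i-1}^\top Az_{i-1}. \tag{6}
$$

*Proof.* Let $x=\phi(s_i)^\top z$ and $x'=\phi(s_i')^\top z$. By stationarity, $\mathbb Ex^2=\mathbb Ex'^2=z^\top Bz$. Since $z^\top Az=\mathbb E[x(x-\beta x')]$, the first claim follows from Cauchy–Schwarz. The second follows by taking expectations in
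$$
(x-\beta x')^2=2x(x-\beta x')-x^2+\beta^2x'^2 .
$$
Finally, $F_i=f_i(\theta^\star)-a_iz_{i-1}$ gives (6). ∎

We use two known martingale inequalities.

**(M1)** Let $(d_i)$ be martingale differences in a Euclidean space with $\|d_i\|\le c$. For fixed $v>0$,
$$
\mathbb P\Big(\max_{m\le n}\Big\|\sum_{i\le m}d_i\Big\|>\sqrt{2vL}+cL\ \text{ and }\ \sum_{i\le n}\mathbb E_{i-1}\|d_i\|^2\le v\Big)\le2e^{-L}.
$$
This is the Bernstein form of Pinelis [15, Theorem 3.4], applied to the martingale stopped before its conditional variance exceeds $v$.

**(M2)** Let $(Y_i)$ be adapted with $|Y_i|\le1$. With probability at least $1-e^{-L}$, for all $m$,
$$
\sum_{i\le m}(Y_i-\mathbb E_{i-1}Y_i)\le\sum_{i\le m}\mathbb E_{i-1}Y_i^2+L .
$$
This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales.

Let $V=\sum_{i\le n}\mathbb E_{i-1}\|F_i\|^2$.

**Lemma 2.** *Suppose $g\le1/4$ and $\|\theta^\star\|\le H$. For either algorithm, with probability at least $1-e^{-L}$,*
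$$
V\le v:=8n\sigma^2+32\Phi^2H^2/\gamma+1024\,G^2L .
$$

*Proof.* Let $X_i=\langle z_{i-1},F_i\rangle+\frac\gamma2\|F_i\|^2$. We first recall the regret inequality
$$
\sum_{i\le n}X_i\ge-\frac{\|z_0\|^2}{2\gamma}\ge-\frac{2H^2}\gamma. \tag{7}
$$
For (2), non-expansiveness of $\Gamma$ gives $\frac12\|z_i\|^2\le\frac12\|z_{i-1}\|^2+\gamma X_i$. For Algorithm 1, let
$$
U(y)=\tfrac12\|y-\theta^\star\|^2-\tfrac12\|y-\Gamma(y)\|^2\ge0 .
$$
Its gradient $\Gamma(y)-\theta^\star$ is 1-Lipschitz, so $U(y_i)\le U(y_{i-1})+\gamma X_i$. Also $U(y_0)=\frac12\|z_0\|^2$. Summation proves (7) in both cases.

Put $D=\sum_{i\le n}z_{i-1}^\top Az_{i-1}$ and $S=\sum_{i\le n}(X_i-\mathbb E_{i-1}X_i)$. Then (7) reads $D\le2H^2/\gamma+\gamma V/2+S$. By (6) and $g\le1/4$,
$$
V\le2n\sigma^2+4\Phi^2D\le2n\sigma^2+8\Phi^2H^2/\gamma+V/2+4\Phi^2S. \tag{8}
$$
Since $2\Phi^2H\le G$, we have $\Phi^2|X_i|\le2G\|F_i\|\le 2G^2$. Apply (M2) to $Y_i=\Phi^2X_i/(64G^2)$. With probability at least $1-e^{-L}$, this gives $\Phi^2S\le V/16+64G^2L$. Substituting in (8) proves the lemma. ∎

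Set $\Lambda=\sqrt{vL}+GL$. Since $2\sqrt{\Phi^2H^2L/\gamma}\le\Phi^2HL+H/\gamma$,
$$
\Lambda\le CN\,\mathcal E(N,L). \tag{9}
$$
Let $(Z_i)$ be any adapted sequence with $\|Z_i\|\le2\|F_i\|$. By (M1), on $\{V\le v\}$ and outside an event of probability $2e^{-L}$,
$$
\max_{0\le j\le m\le n}\Big\|\sum_{i=j+1}^m(Z_i-\mathbb E_{i-1}Z_i)\Big\|\le8\Lambda. \tag{10}
$$
Taking $Z_i=F_i$ and using (4), we get on the corresponding event
$$
N\operatorname{Res}(\bar\theta)\le8\Lambda+\Big\|\sum_{i=k+2}^nF_i\Big\|. \tag{11}
$$
Each upper bound below will fail with probability at most $6e^{-L}$. Replacing $L$ by $L+\log6\le3L$ then gives the stated probability.

The sharp exponent comes from the following moment bound.

**Lemma 3.** *Let $g\le1/4$ and $p=1+1/g$. For every $z$,*
$$
\big(\mathbb E\|(I-\gamma a_i)z\|^p\big)^{1/p}\le(1-\gamma\nu/2)\|z\| .
$$

*Proof.* Take $\|z\|=1$. Let $x=\phi(s_i)^\top z/\Phi$ and $x'=\phi(s_i')^\top z/\Phi$, which lie in $[-1,1]$, and let $\Delta=x-\beta x'$. Then $\|(I-\gamma a_i)z\|^2\le\omega(g)$, where
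$$
\omega(t)=1-2tx\Delta+t^2\Delta^2=1-x^2+(x-t\Delta)^2 .
$$
Let $0\le t\le g$. Since $|t\Delta|\le1/2$, we have $\omega(t)>0$. Since $x-t\Delta=(1-t)x+t\beta x'$, convexity of the square gives $\omega(t)\le1+t(1-x^2)\le2$. Hence
$$
\omega\log\omega\le2(\omega-1)_+\le2g(1-x^2).
$$
Differentiating twice and using $1/(p-1)=g$,
$$
\begin{aligned}
(\omega^{p/2})''&=p(p-1)\Delta^2\,\omega^{(p-2)/2}\Big(1-(p-2)\frac{g(1-x^2)}\omega\Big)\\
&\le p(p-1)\Delta^2\exp\Big(\frac{p-2}{2\omega}\big[\omega\log\omega-2g(1-x^2)\big]\Big)\le p(p-1)\Delta^2 .
\end{aligned}
$$
Taylor's formula now gives
$$
\omega(g)^{p/2}\le1-pgx\Delta+\frac{pg}2\Delta^2=1-\frac{pg}2(x^2-\beta^2x'^2).
$$
The expectation of the right side is $1-\frac{p\gamma}2(1-\beta^2)z^\top Bz$. This is at most $1-p\gamma\nu/2\le(1-\gamma\nu/2)^p$. ∎

### 6.2 Bias of projected TD (Proof of Theorem 1)

In Example 1, the point before projection is $\tilde\theta_i=M_i\theta_{i-1}+\gamma\phi(s_i)\in[0,2H+1]$. We have $\theta_i=\min\{\tilde\theta_i,H\}$ and $u_i=\tilde\theta_i-\theta_i\ge0$. The mean value theorem and superadditivity of $x\mapsto x^\kappa$ give
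$$
\theta_i^\kappa+\kappa(2H+1)^{\kappa-1}u_i\ge\tilde\theta_i^\kappa\ge M_i^\kappa\theta_{i-1}^\kappa+(\gamma c)^\kappa .
$$
In the next two displays, sums run over $k+2\le i\le n$. Summing the last inequality,
$$
\kappa(2H+1)^{\kappa-1}\sum u_i\ge N(\gamma c)^\kappa-H^\kappa+\sum(M_i^\kappa-1)\theta_{i-1}^\kappa. \tag{12}
$$
Identities (4) and (5), written for the regularised direction, give
$$
\gamma N(A+\lambda)(\theta^\star_\lambda-\bar\theta)\ge-H+\sum u_i-\gamma\sum\xi_i. \tag{13}
$$
The last sums in (12) and (13) consist of bounded martingale differences, so they are $o(N)$ almost surely. This proves the lower bound.

Now let $\lambda=0$ and $g\le1/4$. Lemma 3 gives $\mathbb EM_i^{1+1/g}<1$, so $\kappa>1+1/g$. Fix any $p>1+1/g$ and put $c=1-h$. At $\beta=1$,
$$
4(\mathbb EM_i^p-1)=(1-gh)^p+\big(1+gh(1-h)\big)^p-2=pg\big((p-1)g-1\big)h^2+O(h^3).
$$
This is positive for small $h>0$. By continuity it stays positive for some $\beta\in(c,1)$, and then $\kappa<p$. ∎

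### 6.3 High-probability bound for projected TD (Proof of Theorem 2)

For $p\in\{2,\,1+1/g\}$, define $W(z)=\psi(\|z\|)$ by
$$
\psi(0)=0,\qquad \psi'(x)=\min\{(2x/H)^{p-1},1\}.
$$
The function $W$ is nonnegative, convex and 1-Lipschitz. The map $x\mapsto\psi(x^{1/p})$ is concave, because its derivative is $p^{-1}\min\{(2/H)^{p-1},x^{-(p-1)/p}\}$.

**Step 1: each projection lowers $W$.** Suppose $u_i\ne0$. Then $\|\theta_i\|=H$ and $u_i=\|u_i\|\theta_i/H$. Since $\|\theta^\star\|\le H/2$, we have $H/2\le\|z_i\|\le3H/2$ and $\langle z_i,\theta_i\rangle\ge H^2/2$. By convexity,
$$
W(z_i+u_i)-W(z_i)\ge\frac{\langle z_i,u_i\rangle}{\|z_i\|}\ge\frac{\|u_i\|}3. \tag{14}
$$

**Step 2: the TD step has small drift.** Let
$$
Z_i=\frac{W(z_{i-1}+\gamma F_i)-W(z_{i-1})}\gamma,
$$
so that $|Z_i|\le\|F_i\|$.

For $p=2$, inequality (6) and $g\le1/4$ give $\mathbb E_{i-1}\|z_{i-1}+\gamma F_i\|^2\le\|z_{i-1}\|^2+2\gamma^2\sigma^2$. The slope of $x\mapsto\psi(\sqrt x)$ is at most $1/H$. Jensen's inequality therefore gives $\mathbb E_{i-1}Z_i\le2\gamma\sigma^2/H$.

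For $p=1+1/g$, write $z_{i-1}+\gamma F_i=(I-\gamma a_i)z_{i-1}+\gamma f_i(\theta^\star)$. Jensen's inequality, Minkowski's inequality and Lemma 3 give
$$
\mathbb E_{i-1}W(z_{i-1}+\gamma F_i)\le\psi\big((1-\gamma\nu/2)\|z_{i-1}\|+\gamma G_\star\big).
$$
If $\|z_{i-1}\|\ge2G_\star/\nu$, then $\mathbb E_{i-1}Z_i\le0$. Otherwise, since $\gamma\nu\le1$,
$$
\mathbb E_{i-1}Z_i\le G_\star\psi'(3G_\star/\nu)\le G_\star\big(6G_\star/(\nu H)\big)^{1/g}.
$$
Choose the value of $p$ that gives the smaller bound. Then $\mathbb E_{i-1}Z_i\le\mathcal B(H)$ for all $i$.

**Step 3: summation.** Since $z_i+u_i=z_{i-1}+\gamma F_i$, summing (14) and applying (10) gives
$$
\frac13\sum_{i\le n}\|u_i\|\le W(z_0)+\gamma\sum_{i\le n}Z_i\le2H+\gamma\big(n\mathcal B(H)+8\Lambda\big).
$$
Substitute this in (5) and (11), and use (9). The failure probability is at most $5e^{-L}$. ∎

### 6.4 Range of confidence levels (Proof of Theorem 3)

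**Part (a).** Here constants may depend on the problem. For large $N$ we have $H_N\ge2\|\theta^\star\|$. Both $\mathcal B(H_N)$ and $H_N/(\gamma N)$ are $O(N^{-1/2})$. For $L\le N^{1-g}$,
$$
GL/N=O(N^{g/2}L/N)=O\big(\sqrt{L/N}\big).
$$
Theorem 2 and (1) give (3).

**Part (b).** We may assume $\alpha<1$. By Theorem 1, choose an instance with $\lambda=0$ and $1/(\kappa-1)>1-\alpha$. Then choose $\eta$ with
$$
\frac{1-\alpha}2<\eta<\frac1{2(\kappa-1)} .
$$
Since $\kappa>2$, we have $\eta<1/2$ and $\eta\kappa<1$. Suppose (3) holds, let $N$ be large, and write $H=H_N$.

*Case 1: $H\le N^\eta$.* Taking expectations in (12) and (13) gives $\theta^\star-\mathbb E\bar\theta\ge c_1N^{-\eta(\kappa-1)}$, where $c_1>0$ does not depend on $N$. On the other hand, integrating (3) gives
$$
\mathbb E|\bar\theta-\theta^\star|\le O(N^{-1/2})+(N^\eta+\theta^\star)e^{-N^\alpha}.
$$
These bounds are incompatible, because $\eta(\kappa-1)<1/2$.

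*Case 2: $H>N^\eta$.* Let $m=\lfloor N^\alpha/2\rfloor$. Write $N\bar\theta=S_1+S_2$, where $S_2$ is the sum of the last $m$ averaged iterates.

Since $0\le\theta_i\le\tilde\theta_i$, induction gives $\mathbb E\theta_i\le\theta^\star$. Markov's inequality then gives $\mathbb P(S_2>4m\theta^\star)\le1/4$. Together with (3) at $L=1$, this shows that the event
$$
S_1\ge N\theta^\star-K\sqrt N-4m\theta^\star
$$
has probability at least $3/4-1/e>1/4$.

Independently of this event, the transitions that produce the last $m$ iterates all equal $2\to1$ with probability $4^{-m}$. In that case the $j$th of these iterates is at least
$$
\min\big\{H,\ \gamma c\,(1+\gamma c(\beta-c))^{j-1}\big\}.
$$
All but $O(\log N)$ of them exceed $N^\eta$, so $S_2\ge mN^\eta/2$.

Thus, with probability at least $4^{-m-1}>e^{-N^\alpha}$,
$$
N(\bar\theta-\theta^\star)\ge mN^\eta/2-4m\theta^\star-K\sqrt N>KN^{(1+\alpha)/2}.
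$$
The last inequality uses $\alpha+\eta>(1+\alpha)/2$. This contradicts (3) at $L=N^\alpha$. ∎

### 6.5 High-probability bound for lazily projected TD (Proof of Theorem 4)

**Step 1: an asymmetric norm.** Let
$$
q(y)=\|y\|-\langle y,\theta^\star\rangle/H,\qquad\text{so that}\qquad \zeta\|y\|\le q(y)\le2\|y\| .
$$
Concavity of the square root gives, for $y\ne0$,
$$
\|y+x\|\le\|y\|+\frac{\langle y,x\rangle}{\|y\|}+\frac{\|x\|^2}{2\|y\|}.
$$
If $\|y_{i-1}\|\ge H$, then $y_{i-1}/\|y_{i-1}\|=\theta_{i-1}/H$. In that case
$$
q(y_i)\le q(y_{i-1})+\gamma Z_i+\frac{\gamma^2\|F_i\|^2}{2\|y_{i-1}\|},\qquad Z_i:=\frac{\langle z_{i-1},F_i\rangle}H. \tag{15}
$$

**Step 2: the noise.** For every $i$ we have $|Z_i|\le2\|F_i\|$ and $\mathbb E_{i-1}Z_i=-z_{i-1}^\top Az_{i-1}/H\le0$. By (10), the sum of the $Z_i$ over any interval in $[1,n]$ is at most $8\Lambda$.

Let $Q=\sum_{i\le n}\|F_i\|^2$. Applying (M2) to $\|F_i\|^2/G^2$ gives $Q\le2V+G^2L$, and hence $\sqrt Q\le2\Lambda$ on $\{V\le v\}$.

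These two bounds and (11) hold together with probability at least $1-6e^{-L}$. The rest of the argument is deterministic.

**Step 3: the accumulator.** Put $H'=H+2\gamma\Lambda$. Suppose $\|y_m\|>H'$ for some $m\le n$. Let $j<m$ be the last index with $\|y_j\|\le H'$, which exists because $\|y_0\|\le H$. Then $q(y_{j+1})\le2(H'+\gamma G)$, and $\|y_{i-1}\|>H'$ for $j+2\le i\le m$. Summing (15) over this range and using $G\le\Lambda$,
$$
\zeta\|y_m\|\le q(y_m)\le2(H'+\gamma G)+8\gamma\Lambda+\frac{\gamma^2Q}{2H'}\le2H+15\gamma\Lambda. \tag{16}
$$
The final bound also holds when $\|y_m\|\le H'$. By (5) and (11),
$$
N\operatorname{Res}(\bar\theta)\le8\Lambda+\frac{4H/\gamma+30\Lambda}\zeta. \tag{17}
$$
Part (a) follows from (9).

The restriction on $\gamma$ was used only in Lemma 2. For arbitrary $\gamma$, the bound $V\le nG^2$ always holds, so (17) is valid with $v=nG^2$. This proves part (b) for $L\le N$. For $L>N$, use $\operatorname{Res}(\bar\theta)\le G$, which holds because $\bar\theta$ lies in the ball. ∎

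*Proof of Corollary 1.* The proof above uses only the following facts:

- $\mathbb E_{i-1}F_i=-Az_{i-1}$, and $z^\top Az\ge0$ for all $z$;
- $\|F_i\|\le G$ and $2\Phi^2H\le G$;
- inequality (6).

Make the stated substitutions, and replace $\Phi^2$ by $\Phi^2+\lambda$. The first two facts are immediate. The third holds because, by Lemma 1,
$$
\mathbb E\|(a_i+\lambda I)z\|^2\le2(\Phi^2+\lambda)z^\top Az+\lambda^2\|z\|^2\le2(\Phi^2+\lambda)\,z^\top(A+\lambda I)z .\qquad∎
$$

### 6.6 Small radius (Proof of Proposition 1)

The value $\lambda$ exists by continuity, since $\theta^\star_\lambda\to0$ as $\lambda\to\infty$. In this proof, define $z_i$, $q$ and $Z_i$ with $\theta^\star_\lambda$ in place of $\theta^\star$. Then $q\ge0$, and (15) still holds.

We have $\mathbb E_{i-1}F_i=\lambda\theta^\star_\lambda-Az_{i-1}$ and $\langle z_{i-1},\theta^\star_\lambda\rangle\le0$. Hence $\mathbb E_{i-1}\langle z_{i-1},F_i\rangle\le-\nu\|z_{i-1}\|^2$. Apply (M2) to $\eta\langle z_{i-1},F_i\rangle$ with $\eta=\min\{1/(2HG),\,\nu/(2G^2)\}$, and let $L\to\infty$. Almost surely,
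$$
\sum_{i\le t}\langle z_{i-1},F_i\rangle\le-\frac\nu2\sum_{i\le t}\|z_{i-1}\|^2+O(1). \tag{18}
$$
By the martingale strong law, almost surely,
$$
\frac{y_t}{\gamma t}=b-A\Big(\frac1t\sum_{i<t}\theta_i\Big)+o(1). \tag{19}
$$
The residual is bounded away from zero on the ball, so $\|y_t\|$ grows linearly. Summing (15) from a sufficiently late time therefore gives $\sum_{i\le t}\langle z_{i-1},F_i\rangle\ge-O(\log t)$.

With (18), we obtain $\sum_{i\le t}\|z_i\|^2=O(\log t)$. Jensen's inequality gives the first claim. Then (19) gives $y_t/(\gamma t)\to b-A\theta^\star_\lambda=\lambda\theta^\star_\lambda$, which proves the second. ∎

### 6.7 Lower bound (Proof of Theorem 5)

**The problems.** The states are $(1,\pm)$ and $(2,\pm)$. For $\varepsilon,w\in(0,1)$, set
$$
\phi(1,\pm)=\pm\varepsilon,\quad r(1,\pm)=\pm1,\qquad \phi(2,\pm)=\pm1,\quad r(2,\pm)=0 .
$$
The next state is independent of the current one. It has type 2 with probability $w$ and an independent uniform sign. The features have mean zero, so
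$$
A=(1-w)\varepsilon^2+w,\qquad b=(1-w)\varepsilon,\qquad 0\le\theta^\star\le\min\{1/\varepsilon,\ \varepsilon/w\},
$$
$$
\sigma^2=(1-w)\varepsilon^2(1-\varepsilon\theta^\star)^2+w(\theta^\star)^2+\beta^2b^2\le2\varepsilon^2+w(\theta^\star)^2 .
$$
We fix $\varepsilon$ and vary only $w$.

**A change of measure.** Suppose an estimator meets the guarantee at $\ell=1$, and that the error allowed there has limit superior below $\varepsilon/2$ as $w\to0$. Since $A\to\varepsilon^2$ and $b\to\varepsilon$, for small $w$ we have $\hat\theta\ge1/(2\varepsilon)$ with probability at least $1-1/e$.

Let $E$ be the event that all $2N$ observed states have type 1 and $\hat\theta\ge1/(2\varepsilon)$. Conditionally on all states having type 1, the law of the data does not depend on $w$. Thus $\mathbb P_w(E)=(1-w)^{2N}\pi$ for a constant $\pi$. Letting $w\to0$ shows that $\pi\ge1-1/e$.

Now take $w=L/(4N)$ with $2\le L\le N$. Then
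$$
\mathbb P_w(E)\ge(1-1/e)\,e^{-2L/3}>e^{-L},\qquad\text{and on }E,\quad \operatorname{Res}(\hat\theta)\ge\frac w{2\varepsilon}-\varepsilon. \tag{20}
$$

**Part (a).** Take $\varepsilon=4\sqrt{K/N}$. As $w\to0$, the limit superior of the error allowed at $\ell=1$ is at most
$$
K\Big(\frac{2\varepsilon}{\sqrt N}+\frac{1+2/\varepsilon}N\Big).
$$
As $N\to\infty$ this equals $\varepsilon(1/8+o(1))$, so (20) applies for large $N$.

At $w=L/(4N)$ we have $\sigma^2\le3\varepsilon^2/w$. The error allowed at $\ell=L$ is therefore at most $K(4\varepsilon+4w+8\varepsilon)$, which is at most $13K\varepsilon$ for large $N$. But (20) gives
$$
\operatorname{Res}(\hat\theta)\ge\varepsilon\Big(\frac L{128K}-1\Big)>13K\varepsilon
$$
with probability greater than $e^{-L}$. This is a contradiction.

**Part (b).** Take $\varepsilon=1/(32K)$ and $L=N$, so that $w=1/4$ in (20). The error allowed at $\ell=1$ is at most $K(1+2/\varepsilon)/\sqrt N$ for every $w$, so (20) applies for large $N$. At $w=1/4$, the error allowed at $\ell=N$ is at most $K(1+8\varepsilon)=K+1/4$. However, (20) gives a residual of at least $4K-\varepsilon$ with probability greater than $e^{-N}$. ∎

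## 7 Bounds under Mixing Assumptions

We now replace Assumption 2 by the following.

**Assumption 4.** The data form one trajectory $s_0,r_0,s_1,r_1,\dots$ from an arbitrary initial state. There are constants $C_0\ge1$ and $\tau>0$ such that $\sup_s\mathrm{TV}(P^m(s,\cdot),\rho)\le C_0e^{-m/\tau}$ for all $m$.

As in [14], we drop data: update $i$ uses the transition $(s_{iJ},r_{iJ},s_{iJ+1})$. The coupling argument in [14] needs a gap $J$ that grows with $\log(1/\delta)$. Our proof tolerates a small conditional bias, so one gap serves all confidence levels. The quantities $A$, $b$ and $\sigma$ keep their stationary definitions.

**Corollary 2.** *Under Assumptions 1, 3 and 4, Theorem 4 holds whenever $J\ge1+\tau\log(C_0n)$.*

*Proof.* Given the earlier updates, the law of the next transition is within total variation $1/n$ of its stationary law. Hence
$$
\|\mathbb E_{i-1}F_i+Az_{i-1}\|\le2G/n,
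$$
and the right side of (6) increases by at most $G^2/n$. This changes the proof in three places.

1. In Lemma 2, the bound on $D$ increases by $4GH$. The right side of (8) thus increases by at most $9G^2$, and $v$ increases by $36G^2$.
2. In (11), the right side increases by $2G$.
3. In Section 6.5, we now have $\mathbb E_{i-1}Z_i\le4G/n$, which adds $4\gamma G$ to (16).

Inequality (9) still holds and $G\le\Lambda$, so only the absolute constant changes. ∎

## 8 Conclusions

With a constant step-size, the usual projection can bias tail-averaged TD however large the ball is. In the worst case over problems and discount factors, the bias decays with exponent $1/g$ in the radius, and the best radius gives sub-Gaussian bounds up to $\log(1/\delta)=N^{1-g}$. Lazy projection has the same cost per step and gives an eigenvalue-free Bernstein bound on the residual at all confidence levels. Its dependence on a prior radius cannot be removed by any estimator.

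We have not treated the boundary case $H=\|\theta^\star\|$. It also remains open to obtain the guarantee of Theorem 4 from a trajectory without knowing its mixing time.
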